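# THE COMPUTATIONAL OPTIMALITY OF STEPWISE REGRESSION FOR VARIABLE SELECTION IN HIGH-DIMENSIONAL SPARSE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Using $m$ out of $p\gg n$ regressors, the orthogonal greedy algorithm attains a prediction error of order $m^{-1}+m\log p/n$ when the regression coefficients are absolutely summable. Under a standard hypothesis on the complexity of finding cliques, we prove that no polynomial-time variable selection procedure improves the term $m^{-1}$ by more than a constant factor over all correlation structures. This holds even when only $O(\log^2 n)$ regressors are relevant and exhaustive search identifies them exactly. The greedy rate $(\log p/n)^{1/2}$ is therefore the best tradeoff between error and model size attainable in polynomial time. We also locate, up to logarithmic factors, the identifiability margin at which sure screening and consistent model selection become tractable, and show that stepwise regression attains it.

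**1. Introduction.** Suppose that $n$ independent observations are drawn from

$$y=\beta^\top x+\varepsilon, \tag{1.1}$$

where the $p$ components of $x$ have mean 0, variance 1 and correlation matrix $\Gamma$, and $\varepsilon$ is independent of $x$. Let $S=\{j:\beta_j\ne0\}$ and $k=\sharp(S)$. We measure an estimate $b$ by its conditional prediction error

$$\mathrm{CPE}(b)=(b-\beta)^\top\Gamma(b-\beta). \tag{1.2}$$

Ing and Lai [13] studied forward stepwise regression in the form of the *orthogonal greedy algorithm* (OGA). Under *weak sparsity*, that is, bounded $\|\beta\|_1$, and under conditions on $\Gamma$, they showed that the estimate after $m$ steps satisfies

$$\mathrm{CPE}=O_p(m^{-1}+m\log p/n). \tag{1.3}$$

They argued heuristically that this sum of a squared bias and a variance has the best order to be expected of OGA. Its minimum over $m$ is of order $(\log p/n)^{1/2}$. They contrasted this with the rate $k\log p/n$ of the Lasso under a restricted eigenvalue condition [5], and attributed the difference to the local nature of greedy search.

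When the sparse eigenvalues of $\Gamma$ are well behaved, OGA is now known to do much better than (1.3) on very sparse signals [12], [21]. When $\Gamma$ is unrestricted, (1.3) survives, by an inequality of Barron, Cohen, Dahmen and DeVore [3], while exhaustive search still attains $k\log p/n$. Can some other feasible way of selecting variables narrow this gap?

The hardness results known to us do not settle the question. Natarajan [17] showed that exact sparse approximation is NP-hard. Zhang, Wainwright and Jordan [22] and Gupte, Vafa and Vaikuntanathan [9] gave lower bounds for estimators that return at most $k$ variables, a class that excludes OGA. The $n^{-1/2}$ lower bound of [23] concerns local minima of separably penalized least squares. The closest result is that of Foster, Karloff and Thaler [8], who allow a residual error and rule out models of size $k\,2^{\log^{1-\delta}p}$; see also [1], [2]. Their residual is not calibrated against $\|\beta\|_1$, so it does not identify the best attainable rate in (1.3).

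We show that the gap cannot be narrowed. For every polynomial-time procedure there are weakly sparse models in which, with high probability, an output with $\hat m\le n$ variables has

$$\mathrm{CPE}\ge c/(\hat m+k), \tag{1.4}$$

where $c>0$ does not depend on $n$. One may take $k\le n^\theta$ for any $\theta>0$, with $p$ polynomial in $n$. Alternatively, one may take $k=O(\log^2n)$ with $\log p\asymp n^\xi$ for any $0<\xi<1$. The complexity assumption follows from the randomized exponential time hypothesis. Since (1.4) relates error to the number of variables used, it does not restrict dense predictors such as ridge regression.

Section 2 describes OGA, the assumption and the construction behind (1.4). Section 3 gives the matching upper and lower rates. Section 4 treats sure screening [7] and consistent model selection. The main inequality for the construction is proved in Appendix A, and a standard deviation bound in Appendix B.

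**2. Stepwise regression, polynomial-time procedures and a design that hides the true model.** Write $\|b\|_0$ for the number of nonzero entries of $b$. Let $R(b)=n^{-1}\sum_t(y_t-b^\top x_t)^2$, and let $R(J)$ be the minimum of $R(b)$ over vectors supported on $J$.

2.1. *OGA iterations.* Starting from $\hat J_0=\emptyset$, OGA forms $\hat J_m$ by adding to $\hat J_{m-1}$ the regressor whose normalized sample vector has the largest absolute inner product with the current residual. It then computes the least squares estimate $\hat\beta_m$ on $\hat J_m$. We use at most

$$K_n=\lfloor(n/\log p)^{1/2}\rfloor$$

iterations.

2.2. *Polynomial-time procedures.* A *procedure* is a possibly randomized algorithm that returns an estimate $\hat\beta$ in time polynomial in the length of its input. The input consists of the data and, if desired, the exact values of $\Gamma$ and $E(xy)$. These are all rational in our examples. We denote the support of $\hat\beta$ by $\hat J$ and its size by $\hat m$. The lower bounds assume the following.

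(H) For every $C$ there is an integer $D\ge3$ for which no randomized algorithm with running time $O(N^C)$ finds, with probability at least $1/2$, a clique of size $D$ in every $N$-vertex graph that has one.

This is a randomized version of the hypothesis $\mathrm{FPT}\ne\mathrm W[1]$. It holds if randomized algorithms need exponential time for 3-SAT. Indeed, divide the $M$ clauses of a formula into $D$ groups, take the satisfying assignments of each group as vertices, and join compatible assignments of different groups. Then $N=2^{O(M/D)}$, and the sparsification lemma of [11] gives the implication.

2.3. *The design.* Fix positive integers $D\ge3$, $s$, $h$ and $r$, put $d=Ds$, and let $q$ be a prime. Assume that

$$q\ge12D^5dsh,\qquad rdsh<h^s. \tag{2.1}$$

Let $\mathbb A$ be a nonzero finite vector space over $\mathbb F_q$, and identify $f\in\mathbb A^d$ with a polynomial of degree less than $d$. For $i\in\mathbb F_q$, let $H_i$ be the $s\times d$ matrix over $\mathbb F_q$ defined by

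$$H_if=(f(i),f'(i),\dots,f^{(s-1)}(i))^\top. \tag{2.2}$$

There are $B=\binom D2$ pairs $e=\{a,b\}$ with $1\le a<b\le D$. Suppose that each has a set $\mathcal R_e\subseteq\mathbb A^{s\times d}\times\mathbb A^{s\times d}$. For a matrix $U$ with $d$ rows, let $U_a$ denote its $a$th group of $s$ consecutive rows. Call $U\in\mathbb A^{d\times d}$ a *solution* if $(U_a,U_b)\in\mathcal R_e$ for all $e$.

The regressors are divided into $k=q(B+1)$ blocks, with one regressor for each *label* of each block.

- For $i\in\mathbb F_q$ and a pair $e=\{a,b\}$, the *row block* $(i,e)$ has labels $(T,V_a,V_b)$, where $T\in\mathbb A^{s\times d}$ and $(V_a,V_b)\in\mathcal R_e$. We call $T$ the *tag*.
- For $j\in\mathbb F_q$, the *column block* $j$ has labels $Z\in\mathbb A^{d\times s}$.

A solution $U$ determines one *true label* in each block, namely $(H_iU,U_a,U_b)$ in block $(i,e)$ and $UH_j^\top$ in block $j$. Labels of different blocks are compared through the maps

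$$
\begin{aligned}
\rho_j(T,V_a,V_b)&=(TH_j^\top,V_aH_j^\top,V_bH_j^\top),\\
\kappa_{ie}(Z)&=(H_iZ,Z_a,Z_b),\\
\pi_{ee'}(T,V_a,V_b)&=(T,(V_l)_{l\in e\cap e'}).
\end{aligned} \tag{2.3}
$$

For a real function $\mu$ on labels and a map $\pi$, put $\pi_*\mu(z)=\sum_{\sigma:\pi(\sigma)=z}\mu(\sigma)$. Given $\mu\in\mathbb R^p$, write $\mu_{ie}$ and $\mu_j$ for its restrictions to the blocks. Define the matrix $W$ by letting $W\mu$ list

1. the sum of $\mu$ over each block, repeated $q$ times;
2. the entries of $(\rho_j)_*\mu_{ie}-(\kappa_{ie})_*\mu_j$, for all $i,e,j$;
3. the entries of $(\pi_{ee'})_*\mu_{ie}-(\pi_{e'e})_*\mu_{ie'}$, for all $i$ and all unordered pairs $\{e,e'\}$ with $e\ne e'$, repeated $q$ times.

Each column of $W$ has exactly $k$ nonzero entries, all equal to $\pm1$. Hence $\Gamma=k^{-1}W^\top W$ is a correlation matrix.

THEOREM 2.1. *Assume (2.1), and suppose that there is exactly one solution. Then*

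$$\mu^\top\Gamma\mu\ \ge\ \frac{\|\mu\|_1^2}{25D^{18}\,\|\mu\|_0}\qquad\text{whenever }1\le\|\mu\|_0\le r. \tag{2.4}$$

The constant in (2.4) depends on $D$ alone, and $r$ may be far larger than $k$.

Encoding agreement between labels by linear equations goes back to [2]. Two difficulties arise when each block may carry many labels: signed coefficients can cancel, and labels that match in pairs need not fit together. Both disappear if the tag identifies a label among those in use in its block. This cannot be obtained by choosing $i$ at random, because the labels in use depend on $i$. We use instead the identity

$$(H_iU)H_j^\top=H_i(UH_j^\top).$$

For most $j$, a row label in use is identified by its image under $\rho_j$. That image is a function of a matching column label $Z$. For most $i$, the label $Z$ is in turn identified by $H_iZ=TH_j^\top$, and hence by the tag.

The near injectivity of the maps $H_i$ is due to Kalev and Ta-Shma [14], following [10]. The use of nearly injective projections to prevent cancellation comes from [4] and [16], and comparing rows with columns is a classical test [18]. The new step is to combine two commuting families of such maps so as to obtain (2.4).

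To complete the model, let $S$ be the set of true labels and $\beta=k^{-1}\mathbf 1_S$. True labels agree in every comparison (2.3). Therefore $w=W\mathbf 1_S$ equals 1 in the rows of the first kind and 0 elsewhere. Let $g$ be a sum of $k$ independent vectors of independent random signs, let $\varepsilon$ be a further random sign, and put

$$x=k^{-1}W^\top g,\qquad y=k^{-2}w^\top g+\varepsilon. \tag{2.5}$$

Then (1.1) holds and $x$ has correlation matrix $\Gamma$. Since $w$ is known, data from (2.5) can be generated without knowing the solution.

**3. Optimal convergence rates under weak sparsity.** The models may change with $n$. We assume

(A1) $p\to\infty$ and $\log p=o(n)$;

(A2) $Ee^{t\varepsilon}\le e^{t^2/2}$ and $Ee^{b^\top x}\le e^{b^\top\Gamma b/2}$ for all $t$ and $b$;

(A3) $\|\beta\|_1\le1$.

Gaussian regressors satisfy the second part of (A2) for every $\Gamma$. The model (2.5) satisfies (A2) and (A3).

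3.1. *Upper bounds for arbitrary correlations.* Appendix B shows that, under (A1) and (A2), there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which $\max_jn^{-1}\sum_tx_{tj}^2\le2$ and

$$R(b)-R(\beta)\ge\tfrac14\mathrm{CPE}(b)-64m\log p/n \tag{3.1}$$

for all $1\le m\le K_n$ and $\|b\|_0\le m$. The next result is essentially known, and we include it for comparison.

THEOREM 3.1. *Assume (A1)–(A3). On $\Omega_n$, OGA satisfies*

$$\mathrm{CPE}(\hat\beta_m)\le32m^{-1}+256m\log p/n,\qquad1\le m\le K_n. \tag{3.2}$$

*If $1\le k\le K_n$, best subset regression of size $k$ has $\mathrm{CPE}\le256k\log p/n$ on $\Omega_n$.*

PROOF. Theorem 2.3 of [3] concerns OGA with target $Y$ and a dictionary of unit vectors in a Hilbert space. It bounds the squared residual norm after $m$ steps by $\|Y-f\|^2+4L^2/m$, for any linear combination $f$ of dictionary elements whose coefficients have $\ell_1$ norm $L$. Take $f$ to be the regression function in the empirical norm, so that $L\le\sqrt2$. Then $R(\hat\beta_m)\le R(\beta)+8/m$, and (3.2) follows from (3.1). The best subset estimate $b$ has $R(b)\le R(\beta)$, which gives the last assertion. $\square$

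3.2. *A matching lower bound.* Our main result shows that no procedure improves the order of the bias term in (3.2).

THEOREM 3.2. *Assume (H). Fix a procedure, and fix either (a) $0<\theta<1/4$ or (b) $0<\xi<1$. There are constants $c,A>0$ and models satisfying (A1)–(A3), indexed by an infinite set of sample sizes $n$, with*

$$\text{(a)}\ \ n\le p\le n^A,\ \ k\le n^\theta,\qquad\text{or}\qquad\text{(b)}\ \ \log p\asymp n^\xi,\ \ k=O(\log^2n),$$

*such that $\beta_j=1/k$ for $j\in S$,*

$$b^\top\Gamma b\ge c\|b\|_1^2/\|b\|_0\qquad\text{for }1\le\|b\|_0\le2n, \tag{3.3}$$

*and*

$$P\{\hat m\le n,\ \sharp(S\setminus\hat J)<ck\}\to0. \tag{3.4}$$

*Consequently, with probability tending to 1,*

$$\hat m>n\quad\text{or}\quad\mathrm{CPE}(\hat\beta)\ge c^3/(\hat m+k), \tag{3.5}$$

*and*

$$\mathrm{CPE}(\hat\beta)+\hat m\log p/n\ \ge\ c^{3/2}(\log p/n)^{1/2}. \tag{3.6}$$

The left side of (3.6) charges each variable the amount $\log p/n$ that appears in (1.3). By Theorem 3.1, it is $O_p((\log p/n)^{1/2})$ for OGA with $K_n$ steps and $O_p(k\log p/n)$ for exhaustive search. The two differ by a factor of nearly $n^{1/2}$ when $\theta$ or $\xi$ is small. For a procedure that selects $O(K_n)$ variables, (3.5) gives the lower bound of order $(\log p/n)^{1/2}$ for the CPE itself.

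PROOF OF THEOREM 3.2. Fix $D\ge3$, to be chosen below, and let $N$ be large. In the two cases, set

$$
\begin{aligned}
&\text{(a)}\quad s=\lceil3/\theta\rceil,\qquad n=\lfloor N^{1/(3Ds)}\rfloor,\qquad h=\lceil n^{2/s}\rceil;\\
&\text{(b)}\quad n=\lfloor(\log N)^{1/\xi}\rfloor,\qquad s=\lceil2\log_2n\rceil,\qquad h=2.
\end{aligned}
$$

Let $r=2n$, and let $q$ be the least prime not below $12D^6s^2h$. By Bertrand's postulate, $q$ and $k$ are $O(n^{2/s})$ in case (a) and $O(\log^2n)$ in case (b). Since $h^s\ge n^2$ and $dsh=o(n)$, condition (2.1) holds for large $N$. We also have $(2n)^D\le N$ and $q^{sd}\le N$ for large $N$. For the latter, note that $q^{sd}=O(n^{2Ds})$ in case (a) and $\log q^{sd}=o(\log^3n)$ in case (b).

Take $\mathbb A=\mathbb F_q^\nu$, where $\nu$ is the least integer with $N'=q^{\nu sd}\ge N$. Then $N'\le N^2$, and the vertices of an $N$-vertex graph can be identified with distinct elements of $\mathbb A^{s\times d}$. A column block has $N'$ labels and a row block has at most $N'^3$. Hence $N\le p\le N^7$, which gives the stated ranges of $p$. The matrix $W$ also has at most $N^7$ rows.

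Now let an $N$-vertex graph with a $D$-clique be given. We first isolate a clique by the method of Valiant and Vazirani [19]. Put $L=\lceil\log_2N\rceil+1$. Independently for $1\le a\le D$, draw $l_a$ uniformly from $\{1,\dots,L\}$, and form $\mathcal V_a$ by keeping each vertex independently with probability $2^{-l_a}$. Let $\mathcal R_{\{a,b\}}$ consist of the adjacent pairs in $\mathcal V_a\times\mathcal V_b$. The solutions are then the ordered cliques in $\mathcal V_1\times\dots\times\mathcal V_D$.

For a fixed set of $u\ge1$ vertices, some $l\le L$ has $1/4<u2^{-l}\le1/2$. Thus $\mathcal V_a$ contains exactly one of these vertices with probability at least $1/(8L)$. Apply this successively, for $a=1,\dots,D$, to the vertices that can occupy position $a$ of an ordered clique beginning with the $a-1$ vertices already isolated. It follows that the solution is unique with probability at least $(8L)^{-D}$.

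Next construct $W$, generate $n$ observations from (2.5), and run the procedure. The moments $\Gamma$ and $E(xy)=k^{-2}W^\top w$ can also be supplied. If $\hat m\le n$, collect the at most $2n$ vertices that occur as $V_a$ or $V_b$ in the row labels of $\hat J$, and test all their $D$-subsets for being a clique. One round of these operations takes time $O(N^{C_1})$, where $C_1$ depends on the procedure but not on $D$. Choose $D$ by applying (H) with $C=C_1+1$.

Suppose that the solution is unique, $\hat m\le n$ and $\sharp(S\setminus\hat J)<q$. For each $e$, the set $\hat J$ then contains the true label of at least one of the $q$ blocks $(i,e)$. All vertices of the clique are collected, and the round succeeds.

Let $P_N$ be the minimum of $P\{\hat m\le n,\ \sharp(S\setminus\hat J)<q\}$ over the uniquely solvable systems that can arise from $N$-vertex graphs. If $P_N\ge N^{-1/2}$ for all large $N$, then $N$ independent rounds find a clique with probability tending to 1. This contradicts (H), since graphs of bounded size can be searched directly. Therefore $P_N<N^{-1/2}$ for infinitely many $N$.

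Take the minimizing systems along a subsequence on which $n$ increases strictly, and put $c=1/(25D^{18})$. Theorem 2.1 gives (3.3). Since $q\ge2k/D^2\ge ck$, we also obtain (3.4).

If $\hat m\le n$ and $\sharp(S\setminus\hat J)\ge ck$, then $\|\hat\beta-\beta\|_1\ge c$ and $\|\hat\beta-\beta\|_0\le\hat m+k\le2n$. Thus (3.3) and (3.4) yield (3.5). Finally, (3.6) is immediate when $\hat m>n$. Otherwise it follows from (3.5), the fact that $k=o(K_n)$, and

$$\frac{c^3}{\hat m+k}+\frac{\hat m\log p}n\ \ge\ 2c^{3/2}\Big(\frac{\log p}n\Big)^{1/2}-\frac{k\log p}n.\qquad\square$$

**4. The boundary of tractable model selection.** For $S\ne\emptyset$, define the *identifiability margin*

$$\Delta(m)=\inf\{\mathrm{CPE}(b):\ \|b\|_0\le m,\ b_j=0\text{ for some }j\in S\}. \tag{4.1}$$

This is the least cost of omitting a relevant regressor from a model of size $m$.

The screening theorem of [13] combines a lower bound on sparse eigenvalues with a *strong sparsity* condition, which implies $K_n\min_{j\in S}\beta_j^2\to\infty$. Its proof uses the two together to bound (4.1) from below. The next theorem follows that argument, with the margin as the only condition on $\Gamma$. After $K_n$ forward steps, make one backward pass and retain

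$$\hat S=\{j\in\hat J_{K_n}:\ R(\hat J_{K_n}\setminus\{j\})-R(\hat J_{K_n})>64/K_n\}. \tag{4.2}$$

THEOREM 4.1. *Assume (A1)–(A3), and suppose that $K_n\Delta(K_n)>512$ for all large $n$. Then $P(\hat S=S)\to1$.*

PROOF. Work on $\Omega_n$ and write $K=K_n$. Since $K\log p/n\le1/K$, (3.2) gives $\mathrm{CPE}(\hat\beta_K)\le288/K<\Delta(K)$. Hence $S\subseteq\hat J_K$. For $J\subseteq\hat J_K$, (3.1) gives

$$-64/K\le R(J)-R(\beta)\le0\quad\text{if }S\subseteq J,$$

and otherwise

$$R(J)-R(\beta)\ge\Delta(K)/4-64/K>64/K.$$

Apply these bounds to $\hat J_K$ and $\hat J_K\setminus\{j\}$. They show that (4.2) retains $j$ if and only if $j\in S$. $\square$

A margin of order $K_n^{-1}\asymp(\log p/n)^{1/2}$ is much more than exhaustive search needs. Nevertheless, no procedure can make do with substantially less, even if it is only asked for a list of $n$ candidates.

THEOREM 4.2. *Assume (H) and fix a procedure. In the models of Theorem 3.2:*

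*(i) best subset regression of size $k$ selects $S$ with probability tending to 1;*

*(ii) $P(S\subseteq\hat J,\ \hat m\le n)\to0$;*

*(iii) $K_n\Delta(K_n)\ge c/(2k^2)$ for large $n$.*

*In particular, the lower bound in (iii) is at least of order $(\log n)^{-4}$ in case (b).*

PROOF. A vector $b$ in (4.1) has $\|b-\beta\|_1\ge1/k$. By (3.3),

$$\Delta(m)\ge\frac{c}{k^2(m+k)},\qquad m\le n.$$

Since $k\le K_n$ for large $n$, this proves (iii). Since $k^4\log p=o(n)$, it also gives $\Delta(k)>256k\log p/n$ for large $n$, so (i) follows from Theorem 3.1. Assertion (ii) follows from (3.4). $\square$

To express the boundary as an exponent, consider the models satisfying (A1)–(A3) and

$$\Delta(K_n)\ge(\log p/n)^\gamma.$$

For $\gamma<1/2$, stepwise regression is selection consistent throughout this class. For $\gamma>1/2$, under (H), no procedure that retains at most $n$ variables has the sure screening property throughout the class. This remains so if the class is restricted to models that exhaustive search recovers exactly.

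**5. Discussion.** The lower bounds are computational. They hold when the population moments are supplied, and the noise plays no role in their proofs. As a statement about sparse approximation, case (b) says that an exact $k$-term representation may exist while no procedure improves on the greedy order $m^{-1}$ for any $m$ between $k$ and $\exp(c'\sqrt k)$.

The hard models satisfy the moment, weak sparsity and strong sparsity conditions of [13]. Only the design condition of that paper is dropped. By (3.3), their smallest eigenvalue on $m\le2n$ regressors is still at least $c/m$. Decay at this rate occurs in simple designs. In Example 3 of [13], the average of $m$ irrelevant regressors differs from a fixed combination of the relevant ones by a variable of variance $1/(4m)$.

The results are worst-case statements, and the models and the constant $c$ depend on the procedure. They also leave open whether a dense predictor can improve on $(\log p/n)^{1/2}$ in polynomial time for all designs when $k$ is very small. For such predictors, [6] and [15] give evidence of a gap by a factor of about $k$.

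## APPENDIX A: PROOF OF THEOREM 2.1

The first lemma is a version of the expansion theorem of Kalev and Ta-Shma [14]. We give their argument in the form needed here, with vector coefficients.

LEMMA A.1. *Assume (2.1). For every nonzero finite $\mathbb F_q$-vector space $\mathbb K$ and every $\mathcal L\subseteq\mathbb K^d$ with $\sharp(\mathcal L)\le r$,*

$$\sum_{i\in\mathbb F_q}\{\sharp(\mathcal L)-\sharp(H_i\mathcal L)\}\le dsh\,\sharp(\mathcal L). \tag{A.1}$$

PROOF. Identify $\mathbb K$ linearly with a field extending $\mathbb F_q$, and suppose that $\mathcal L$ is nonempty. For $Q\in\mathbb K[Y_0,\dots,Y_{s-1}]$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. If $\deg Q<sh$, then $\deg Q[f]<dsh$.

The polynomials of degree less than $h$ in each variable form a space of dimension $h^s$. Requiring $Q[f]=0$ for all $f\in\mathcal L$ imposes at most $rdsh<h^s$ linear conditions. So a nonzero $Q$ with this property exists. Among all nonzero polynomials with the property, choose $Q$ of least total degree. It is nonconstant, and $\deg Q<sh<q$.

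Let $Y_l$ be the variable of largest index that occurs in $Q$, and put $Q_l=\partial Q/\partial Y_l$. Then $Q_l\ne0$, and by minimality $Q_l[f]\ne0$ for some $f\in\mathcal L$. Suppose that $i$ is not a root of $Q_l[f]$. We claim that $H_ig\ne H_if$ for all $g\in\mathcal L\setminus\{f\}$.

Otherwise $u=g-f$ vanishes at $i$ to an order $t$ with $l<s\le t<d<q$. The derivative $u^{(l)}$ vanishes to order exactly $t-l\ge1$, and the lower derivatives vanish to higher orders. In the expansion of $Q[f+u]-Q[f]$, the term $Q_l[f]u^{(l)}$ therefore has order exactly $t-l$, and every other term has higher order. This contradicts $Q[g]=Q[f]=0$.

Deleting $f$ from $\mathcal L$ thus changes the $i$th summand of (A.1) only when $i$ is a root of $Q_l[f]$, and then by at most 1. There are fewer than $dsh$ roots, so (A.1) follows by induction. $\square$

We now pass from sets to signed weights. For a real function $\mu$ on a finite set and a map $\pi$ on that set, define

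$$\pi^\vee\mu(z)=\max_{\sigma:\pi(\sigma)=z}|\mu(\sigma)|,\qquad\ell(\mu,\pi)=\|\mu\|_1-\|\pi^\vee\mu\|_1,$$

where an empty maximum is 0. Thus $\ell(\mu,\pi)$ is the mass left after a heaviest label is removed from each fiber of $\pi$.

LEMMA A.2. *Let $\pi$ and $\tilde\pi$ take values in the same set.*

*(i) For any map $\psi$, we have $(\psi\circ\pi)^\vee\mu=\psi^\vee(\pi^\vee\mu)$ and $\ell(\mu,\pi)\le\ell(\mu,\psi\circ\pi)$. Moreover, $\psi^\vee$ does not increase $\ell_1$ distances.*

*(ii) We have $\|\pi_*\mu\|_1\ge\|\mu\|_1-2\ell(\mu,\pi)$ and*

$$\|\pi^\vee\mu-\tilde\pi^\vee\tilde\mu\|_1\le\|\pi_*\mu-\tilde\pi_*\tilde\mu\|_1+\ell(\mu,\pi)+\ell(\tilde\mu,\tilde\pi).$$

*(iii) With $\mathcal L_t=\{|\mu|>t\}$ and $\tilde{\mathcal L}_t=\{|\tilde\mu|>t\}$,*

$$\ell(\mu,\pi)=\int_0^\infty\{\sharp(\mathcal L_t)-\sharp(\pi\mathcal L_t)\}\,dt,\qquad\|\pi^\vee\mu-\tilde\pi^\vee\tilde\mu\|_1=\int_0^\infty\sharp(\pi\mathcal L_t\,\triangle\,\tilde\pi\tilde{\mathcal L}_t)\,dt.$$

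PROOF. Part (i) follows from the definitions and the inequality $|\max_ia_i-\max_ib_i|\le\sum_i|a_i-b_i|$. On each fiber, $|\sum\mu|$ differs from $\max|\mu|$ by at most $\sum|\mu|-\max|\mu|$. Hence $\|\,|\pi_*\mu|-\pi^\vee\mu\|_1\le\ell(\mu,\pi)$, which gives (ii). For (iii), note that $\{\pi^\vee\mu>t\}=\pi\mathcal L_t$ and integrate over $t$. $\square$

Put $\delta=1/(12D^5)$. By (2.1), Lemma A.1 and Lemma A.2(iii), every $\mu$ on $\mathbb K^d$ with $\|\mu\|_0\le r$ satisfies

$$q^{-1}\sum_i\ell(\mu,H_i)\le\delta\|\mu\|_1. \tag{A.2}$$

PROOF OF THEOREM 2.1. Let $U$ be the solution and let $1\le\|\mu\|_0\le r$. Angle brackets denote averages over $(i,j)\in\mathbb F_q^2$. Put

$$M_{ie}=\|\mu_{ie}\|_1,\qquad M_j=\|\mu_j\|_1,\qquad M=\langle M_j\rangle,\qquad\zeta=q^{-2}\|W\mu\|_1.$$

Let $v_j=|\sum_Z\mu_j(Z)|$. Let $v_{iej}$ and $v_{iee'}$ be the $\ell_1$ norms of the differences in items 2 and 3 of the definition of $W$. Because of the repeated rows, each of $\langle v_j\rangle$, $\langle v_{iej}\rangle$ and $\langle v_{iee'}\rangle$ is at most $\zeta$. Our aim is to bound the average block masses by a multiple of $\zeta$.

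*Matching rows with columns.* Define

$$\alpha_{iej}=\ell(\mu_{ie},\rho_j),\qquad\omega_{ij}=\ell(\mu_j,H_i),\qquad\eta_{iej}=v_{iej}+\alpha_{iej}+\omega_{ij}.$$

A row label, read column by column, is an element of $(\mathbb A^{3s})^d$ on which $\rho_j$ acts as $H_j$. A column label is an element of $(\mathbb A^s)^d$. Hence (A.2) gives

$$\langle\alpha_{iej}\rangle\le\delta\langle M_{ie}\rangle,\qquad\langle\omega_{ij}\rangle\le\delta M.$$

By Lemma A.2(i), $\ell(\mu_j,\kappa_{ie})\le\omega_{ij}$. Lemma A.2(ii) then yields

$$M_{ie}\le M_j+v_{iej}+2\alpha_{iej},\qquad\|\rho_j^\vee\mu_{ie}-\kappa_{ie}^\vee\mu_j\|_1\le\eta_{iej}. \tag{A.3}$$

Averaging the first inequality and using $\delta\le1/4$, we obtain

$$\langle M_{ie}\rangle\le2(M+\zeta),\qquad\langle\eta_{iej}\rangle\le\eta:=2\zeta+3\delta M. \tag{A.4}$$

*The tag nearly determines the label.* Let $\tau$ map a row label to its tag, and put $\lambda_{ie}=\ell(\mu_{ie},\tau)$. Let $\psi$ extract the first component of a triple. Then $\psi\circ\rho_j$ is a function of $\tau$, and $\psi\circ\kappa_{ie}=H_i$. By Lemma A.2(i) and (A.3),

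$$\|\tau^\vee\mu_{ie}\|_1\ge\|(\psi\circ\rho_j)^\vee\mu_{ie}\|_1\ge\|H_i^\vee\mu_j\|_1-\eta_{iej}=M_j-\omega_{ij}-\eta_{iej}.$$

Subtracting this from the first inequality of (A.3) gives $\lambda_{ie}\le3\eta_{iej}$ for every $j$. Thus

$$\langle\lambda_{ie}\rangle\le3\eta. \tag{A.5}$$

Since $\tau$ is a function of $\pi_{ee'}$, Lemma A.2(i) and (ii) also give

$$\big\langle\|\pi_{ee'}^\vee\mu_{ie}-\pi_{e'e}^\vee\mu_{ie'}\|_1\big\rangle\le\zeta+6\eta\le7\eta. \tag{A.6}$$

*Row labels that disagree with the solution.* Let $G_{ie}$ be the mass of $|\mu_{ie}|$ on labels with $(V_a,V_b)\ne(U_a,U_b)$. Fix $i$ and $t>0$, and put $\mathcal L_e=\{|\mu_{ie}|>t\}$. Call a tag *defective* if it belongs to two labels of one list $\mathcal L_e$, or if it is the first component of an element of some $\pi_{ee'}\mathcal L_e\,\triangle\,\pi_{e'e}\mathcal L_{e'}$. The number of defective tags is at most

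$$\sum_e\{\sharp(\mathcal L_e)-\sharp(\tau\mathcal L_e)\}+\sum_{\{e,e'\}}\sharp(\pi_{ee'}\mathcal L_e\,\triangle\,\pi_{e'e}\mathcal L_{e'}). \tag{A.7}$$

A tag that occurs in some list and is not defective occurs exactly once in every list. The $B$ labels that carry it agree on each shared component $V_a$. They therefore define a solution, which must be $U$.

Consequently, every label of $\mathcal L_e$ that disagrees with $U$ has a defective tag. The number of such labels is at most (A.7) plus $\sharp(\mathcal L_e)-\sharp(\tau\mathcal L_e)$. Integrate over $t$ using Lemma A.2(iii), and then apply (A.5) and (A.6). Since $B\ge3$, this gives

$$\langle G_{ie}\rangle\le\Big\{3B+7\binom B2+3\Big\}\eta\le4B^2\eta\le D^4\eta. \tag{A.8}$$

*False column labels.* Let $F_j$ be the mass of $|\mu_j|$ on labels other than $UH_j^\top$. For $e=\{a,b\}$, let $\mathcal Z$ be the set of triples whose last two components differ from $(U_aH_j^\top,U_bH_j^\top)$. A row label mapped into $\mathcal Z$ by $\rho_j$ disagrees with $U$. By (A.3), for every $i$,

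$$\sum_{Z:\kappa_{ie}(Z)\in\mathcal Z}|\mu_j(Z)|\le\sum_{z\in\mathcal Z}\kappa_{ie}^\vee\mu_j(z)+\omega_{ij}\le G_{ie}+2\eta_{iej}.$$

Every false column label is counted on the left for at least one of the $D-1$ pairs $e$ that contain 1. Hence

$$\langle F_j\rangle\le(D-1)(D^4+2)\eta\le D^5\eta. \tag{A.9}$$

*Conclusion.* The true label of block $j$ has absolute weight at most $F_j+v_j$, so $M_j\le2F_j+v_j$. By (A.9),

$$M\le2D^5(2\zeta+3\delta M)+\zeta=(4D^5+1)\zeta+M/2.$$

Thus $M\le9D^5\zeta$, and (A.4) gives $\langle M_{ie}\rangle\le20D^5\zeta$. Summing over the $k$ blocks and using $q\ge2k/D^2$, we find

$$\|\mu\|_1\le20D^5k\zeta\le5D^9\|W\mu\|_1/k. \tag{A.10}$$

The vector $W\mu$ has at most $k\|\mu\|_0$ nonzero entries. By the Cauchy–Schwarz inequality and (A.10),

$$\mu^\top\Gamma\mu=\frac{\|W\mu\|_2^2}k\ge\frac{\|W\mu\|_1^2}{k^2\|\mu\|_0}\ge\frac{\|\mu\|_1^2}{25D^{18}\|\mu\|_0}.\qquad\square$$

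## APPENDIX B: PROOF OF (3.1)

Let $X$ be the design matrix and $\boldsymbol\varepsilon$ the vector of errors. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Fix $J$ with $1\le m=\sharp(J)\le K_n$, and let $\mathcal U_J$ be the span of $\beta$ and the coordinate vectors indexed by $J$.

By Theorem 4.6.1 of [20], an $n\times l$ matrix with independent, centered, isotropic sub-Gaussian rows has all its singular values within $C(\sqrt l+t)$ of $\sqrt n$, with probability at least $1-2e^{-t^2}$. Here $C$ depends only on the sub-Gaussian constant. Apply this to an orthonormal basis of $\{u^\top x:u\in\mathcal U_J\}$, with $l\le m+1$ and $t^2=2m\log p$. Since $K_n\log p=o(n)$, for large $n$ we have

$$\tfrac12u^\top\Gamma u\le\|Xu\|_n^2\le2u^\top\Gamma u\qquad\text{for all }u\in\mathcal U_J, \tag{B.1}$$

except with probability $2p^{-2m}$.

Given $X$, the unit sphere of $X\mathcal U_J$ has a $1/2$-net with at most $5^{m+1}$ points. By (A2), outside an event of probability at most $5^{m+1}p^{-4m}\le p^{-2m}$,

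$$\langle\boldsymbol\varepsilon,Xu\rangle_n\le(32m\log p/n)^{1/2}\|Xu\|_n\qquad\text{for all }u\in\mathcal U_J. \tag{B.2}$$

Let $\Omega_n$ be the event that (B.1) and (B.2) hold for all these $J$. Then $P(\Omega_n^c)\le3\sum_{m\ge1}p^{-m}\to0$. On $\Omega_n$, (B.1) bounds the squared empirical norm of each column by 2. For $b$ supported on $J$ and $u=b-\beta$,

$$R(b)-R(\beta)=\|Xu\|_n^2-2\langle\boldsymbol\varepsilon,Xu\rangle_n\ge\tfrac12\|Xu\|_n^2-64m\log p/n.$$

Together with (B.1), this proves (3.1). $\square$
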